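# Sigma-Pi Units and the Exact Representation of Stack and Tree Operations in Connectionist Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*The tensor product representation supports push and pop exactly, by affine maps, but it spends a fixed number of units on every stack position. This paper asks how many units are needed if the operations may use the multiplicative (sigma-pi) units that already perform the binding. Activities and weights are exact real numbers, and the alphabet is fixed and finite. Suppose that push, pop and the exact reading of the top symbol are polynomial maps of degree at most $D\ge2$, and that a string may have several representing patterns. Then the least number of units for a stack of depth $n$ is $\Theta(1+\log n/\log(2+\log D))$. Thus the capacity of a quadratic network is finite but exponential in its size. If each string must have a single pattern, $\Omega(\log n)$ units are necessary at any fixed degree, even without a readout, and $O(\log^2 n)$ quadratic units suffice. With an exact readout, the saving disappears when the weights and the starting pattern are all binary fractions. For binary trees of height $h$ with car, cdr and cons, and with either an exact readout or single patterns, the answer at each fixed degree $D\ge2$ is $\Theta(2^h/h)$.*

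## 1. Introduction

A pattern of activity can stand in for a symbolic structure only if the operations on the structure have counterparts on the pattern. Smolensky [19] formalized this requirement and showed that the tensor product representation meets it. Given linearly independent role vectors, *push*, *pop*, *car*, *cdr* and *cons* are all represented exactly by affine maps. He also showed that a network of fixed size can take in structures of any size, provided the roles are allowed to interfere. The first result needs a dimension for every role, and the second gives up exactness.

The same paper contains a resource that neither result uses. Its bindings are formed by *sigma-pi units*, which compute weighted sums of products of activities. A network that multiplies in order to bind could also multiply in order to pop. How small can it then be, if the operations are to remain exact?

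### 1.1. Exact operations and the size of a network

Two answers suggest themselves. One real number can hold a whole string in its digits, so a bounded number of units might suffice. On the other hand, removing a digit seems to need a threshold, which a polynomial does not have, so the number of units might remain proportional to the depth.

Neither answer is right. Call a stack *readable* if sigma-pi units can report its top symbol exactly, and *canonical* if each string has just one pattern, as in [19]. The *order* of a unit is the largest number of activities it multiplies together. For a fixed finite alphabet and exact real arithmetic, the results are as follows.

- A readable or canonical stack with $N$ units of order $D\ge2$ has depth less than $3(2+\log_2D)^N$ (Section 3.1).
- For readable stacks, the resulting bound on $N$ is attained up to a constant factor, at every depth and every order $D\ge2$. In particular, depth $n$ takes $\Theta(\log n)$ units of order two. Each operation is one update of the network, and any number of operations may be performed (Section 3.3).
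- A stack that is both canonical and readable can be built from $O(\log^2n)$ units of order two (Section 3.4).
- A readable stack whose weights and starting pattern are binary fractions needs $\Omega(n)$ units, whatever their order (Section 3.5).
- Readable or canonical representations of trees of height $h$ take $\Theta(2^h/h)$ units at any fixed order $D\ge2$, against $\Theta(2^h)$ at order one (Section 3.6).

### 1.2. Why count real-valued units?

It may be objected that storing $n$ bits in $\log n$ units requires unrealistic precision. It does, and the constructions are not offered as hardware. There are three reasons to ask the question anyway.

(1) At bounded precision, counting bits gives the same linear lower bound for every kind of unit [8]. It cannot show what multiplication adds.

(2) The lower bounds proved here hold even at unlimited precision. They identify an obstacle to exact symbol processing that is separate from noise.

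(3) Constructions with unbounded stacks, such as [18], use both unlimited precision and a nonpolynomial activation. The results here measure what the first achieves without the second.

### 1.3. Outline of the paper

Section 2 gives the definitions and relates them to earlier representations. Section 3 proves the lower bound for stacks, gives the two constructions, and then treats rational weights and trees. Section 4 states what remains open.

## 2. Sigma-Pi Representation of Operations: Definition and Examples

### 2.1. Definition

Fix a finite alphabet $A$ containing two letters $0$ and $1$. The filler vector $\mathbf f_a$ of a letter $a$ is the corresponding basis vector of $\mathbb R^A$. Strings are written with the top of the stack first, and $\varepsilon$ is the empty string. Logarithms are to base 2, the depth $n$ is at least 2, and implied constants may depend on $A$.

**Definition 2.1.** A map between real coordinate spaces has *order $D$* if each component is a polynomial of total degree at most $D$. Its coefficients are its *weights*.

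This is the map computed by one layer of sigma-pi units with biases and at most $D$ connections per site.

**Definition 2.2.** An *$N$-unit stack of depth $n$ and order $D$* consists of disjoint nonempty sets $\Psi(s)\subseteq\mathbb R^N$, one for each string $s$ of length at most $n$, and maps $\mathbf{push}_a,\mathbf{pop}:\mathbb R^N\to\mathbb R^N$ of order $D$ such that
$$\mathbf{push}_a\,\Psi(s)\subseteq\Psi(as),\qquad \mathbf{pop}\,\Psi(as)\subseteq\Psi(s)\qquad(a\in A,\ |s|<n).$$

The stack is *canonical* if each $\Psi(s)$ is a single pattern.

The stack is *readable* if some map $\mathbf{top}:\mathbb R^N\to\mathbb R^A$ of order $D$ equals $\mathbf f_a$ on every $\Psi(as)$ and $\mathbf 0$ on $\Psi(\varepsilon)$.

Up to a translation that avoids the zero vector, a canonical stack is a faithful representation of strings and their operations in the sense of [19, Definitions 2.3 and 3.7]. A readable stack is one that behaves correctly as observed through its output. When $\mathbf{top}$ exists, disjointness is automatic, because repeated reading and popping recovers the string.

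**Definition 2.3.** An *$N$-unit tree representation of height $h$ and order $D$* assigns disjoint nonempty sets $\Psi(s)\subseteq\mathbb R^N$ to the S-expressions of height at most $h$ with atoms in $A$. Atoms have height 0. It has maps $\mathbf{cons}$, $\mathbf{car}$ and $\mathbf{cdr}$ of order $D$ such that, for $s,s'$ of height less than $h$,
$$\mathbf{cons}(\Psi(s)\times\Psi(s'))\subseteq\Psi((s.s')),\quad \mathbf{car}\,\Psi((s.s'))\subseteq\Psi(s),\quad \mathbf{cdr}\,\Psi((s.s'))\subseteq\Psi(s').$$
It is *canonical* if the sets are single patterns. It is *readable* if some map of order $D$ equals $\mathbf f_a$ on $\Psi(a)$ for each atom $a$, and $\mathbf 0$ on the patterns of non-atoms.

### 2.2. Previous representations

The tensor product representation $\sum_i\mathbf f_{s_i}\otimes\mathbf r_i$ with independent role vectors is canonical, readable and of order one. It uses $n|A|$ units for stacks and $(2^{h+1}-1)|A|$ for trees. The tree version underlies the differentiable tree operations of [20]. A standard dimension count shows that order one allows nothing essentially smaller.

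**Theorem 2.4.** *At order one, a readable or canonical stack has $N\ge n$, and a readable or canonical tree representation has $N\ge2^h$.*

**Proof.** Let $g(v)$ be $\mathbf{top}\,v-\mathbf f_0$ in the readable case and $v-\mathbf{push}_0\mathbf{pop}\,v$ in the canonical case. This affine map vanishes on patterns of strings that begin with 0, and on no pattern of a string that begins with 1. The affine subspaces $\{v: g(\mathbf{pop}^iv)=\mathbf 0\text{ for all }i<k\}$, for $k=0,\dots,n$, are therefore nonempty and strictly decreasing.

For trees, use the complete trees of height $h$ and replace the maps $\mathbf{pop}^i$ by the $2^h$ compositions of $\mathbf{car}$ and $\mathbf{cdr}$ that reach the leaves. Take $g$ to be the readout minus $\mathbf f_0$, or $v-\Psi(0)$. □

Other earlier work uses a different kind of unit or does not require exactness.

- Hewitt et al. [8] build stacks from $O(n\log|A|)$ saturating units of bounded precision, and show this to be optimal at that precision.
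- Siegelmann and Sontag [18] keep an unbounded stack in the digits of one activity and pop it with a piecewise linear function. Koiran and Moore [9] obtain unbounded storage with trigonometric functions. If the symbol to be removed is supplied from outside, removing it is affine. Moore [11] studies recognizers whose polynomial maps are selected by the input.
- Bournez [3] shows that polynomial maps cannot round uniformly to the integers. In [4] he simulates stack machines approximately by a polynomial map of fixed dimension, spending on each transition a number of updates at least proportional to the bound on stack height.
- The compressed representations of Pollack [15] and Plate [13] have fixed width and recover constituents approximately.

I know of no earlier exact stack of bounded order with $o(n)$ units. On the side of lower bounds, the nearest work concerns chains of varieties and ideals generated by polynomial maps [1, 12]. The general bounds for polynomial automata in [1] grow like Ackermann's function. Section 3.1 also counts components dimension by dimension, but the choice between two letters at every position reduces the bound to a single exponential.

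## 3. Sigma-Pi Representation of Operations: Properties

### 3.1. Saturation

**Theorem 3.1.** *A readable or canonical $N$-unit stack of order $D\ge2$ has depth*
$$n<3(2+\log D)^N.$$

The proof uses Bézout's inequality in the following form [7]. Let $Z\subseteq\mathbb C^N$ be an irreducible variety, and let $g$ be a polynomial of degree at most $\delta$ that does not vanish identically on $Z$. Then each irreducible component of $Z\cap\{g=0\}$ has dimension $\dim Z-1$, and the degrees of these components sum to at most $\delta\deg Z$.

**Proof.** For $b\in\{0,1\}$, put
$$g_b(v)=\|\mathbf{top}\,v-\mathbf f_b\|^2\qquad\text{or}\qquad g_b(v)=\|v-\mathbf{push}_b\mathbf{pop}\,v\|^2$$
in the readable and canonical cases respectively. The polynomial $g_{b,i}=g_b\circ\mathbf{pop}^i$ has degree at most $2D^{i+2}$. Choose $v_w\in\Psi(w)$ for each $w=w_0\cdots w_{n-1}\in\{0,1\}^n$. For $i<n$,
$$g_{b,i}(v_w)=0\quad\text{if and only if}\quad w_i=b.\tag{1}$$
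From now on, regard these as polynomials on $\mathbb C^N$.

We choose the letters $w_0,w_1,\dots$ one at a time. We also maintain a finite list of irreducible varieties that covers every $v_w$ consistent with the choices made. Initially the list contains only $\mathbb C^N$. On choosing $w_i=b$, treat each member $Z$ as follows.

- If $g_{1-b,i}$ vanishes identically on $Z$, discard $Z$.
- Otherwise, if $g_{b,i}$ vanishes identically on $Z$, keep $Z$.
- Otherwise, replace $Z$ by the components of $Z\cap\{g_{b,i}=0\}$.

By (1) the covering property is preserved, so the list is never empty. No member would be kept under both choices of $b$. We can therefore always choose $b$ so that at most half the members of a specified codimension are kept.

Put $\lambda=\log D\ge1$, and define
$$k_0=\ell_0=0,\qquad k_{j+1}=k_j+\lfloor\ell_j\rfloor+1,\qquad \ell_{j+1}=\ell_j+1+(k_{j+1}+1)\lambda .$$
Suppose that $n\ge k_{N+1}$. At the steps $k_j\le i<k_{j+1}$, apply the halving choice to codimension $j$. We claim that

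(a) after $k_j$ steps, every member has codimension at least $j$;

(b) the members of codimension $j$ that ever enter the list have total degree at most $2^{\ell_j}$.

Both hold for $j=0$. Assume them for $j$. After $k_j$ steps there are at most $2^{\ell_j}$ members of codimension $j$, and no more can be created. After $\lfloor\ell_j\rfloor+1$ halvings none remains, which gives (a) for $j+1$. Each member of codimension $j$ is cut at most once, at a step $i\le k_{j+1}-1$, and hence by a polynomial of degree at most $2D^{k_{j+1}+1}$. Bézout's inequality gives (b) for $j+1$.

For $j=N+1$, claim (a) says that the list is empty, a contradiction. Hence $n<k_{N+1}$.

Removing the floor from the recurrence can only increase both sequences. With the floor removed, $\mu_j=k_j+1+1/\lambda$ satisfies
$$\mu_{j+1}=(2+\lambda)\mu_j-\mu_{j-1}\le(2+\lambda)\mu_j\quad(j\ge1),\qquad \mu_1\le3.$$
Thus $k_{N+1}\le3(2+\lambda)^N$. □

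### 3.2. From several layers to one

Both constructions are easiest to describe with several layers of units per operation. This section shows that the extra layers can be removed, by spreading their work over a block of operations.

**Definition 3.2.** A *circuit* with $d$ layers and width $S$ is a composition of $d$ maps of order two between spaces of dimension at most $S$.

A *track* of capacity $n$ consists of nonempty sets of vectors $\Phi(\sigma)$, one for each bit string of length at most $n$, and two circuits. For $|\sigma|<n$, the *forward* circuit takes each pair $(v,b)$ with $v\in\Phi(\sigma)$ to an element of $\Phi(b\sigma)$. The *backward* circuit takes each element of $\Phi(b\sigma)$ to a pair $(v,b)$ with $v\in\Phi(\sigma)$.

**Lemma 3.3.** *Fix $d\ge1$. A track of capacity $n$ whose circuits have $d$ layers and width $S$ yields a readable stack of depth $n$ and order two, with $O(S)$ units and a linear readout. Its weights are those of the circuits, together with 0 and 1. It is canonical if every $\Phi(\sigma)$ is a single vector.*

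**Proof.** Let $K=4d+2$. A *block* is a sequence of $K$ filler vectors, or of $K$ zero vectors (the blank block). Running $K|A|$ copies of the track side by side gives a track whose entries are blocks. We use $\Phi$ for this track too.

For a block $B$ and a string of blocks $\sigma$, a *lower datum* is a pair $(v,B)$ with $v\in\Phi(\sigma)$. An *upper datum* is an element of $\Phi(B\sigma)$. Following Bennett's method of computing and uncomputing [2], we connect the two by a sequence of stages.

A pattern of type $L_i$ consists of a lower datum and the values of the first $i$ layers of the forward circuit on it. A pattern of type $L_i^+$ contains in addition an arbitrary upper datum. Define $U_i$ and $U_i^+$ in the same way, exchanging lower with upper and forward with backward. The types
$$L_0,\dots,L_d,\quad L_d^+,\dots,L_0^+=U_0^+,\dots,U_d^+,\quad U_d,\dots,U_0$$
are the stages $0,1,\dots,K$. One passes between neighboring stages, in either direction, by evaluating a layer, copying a circuit's output, or deleting values. Each of these is a map of order two. If the sets $\Phi$ are singletons, each stage has exactly one pattern for given $B$ and $\sigma$.

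Given a string $s$, append a blank block at its bottom and write the result as $uB\sigma$, where $u$ has $i<K$ letters. The string $B\sigma$ has at most $n$ blocks. The network has $K$ pools of units. In a pattern for $s$, pool $i$ holds a marker unit equal to 1, the fillers of $u$, and any pattern of stage $i$ for $B,\sigma$. All other pools are zero.

To push $a$, advance one stage, prefix $\mathbf f_a$ to $u$, and write the result in pool $i+1$. When $i=K-1$, the resulting upper datum together with the completed block $au$ is a pattern of stage 0 for the longer string, and it goes to pool 0. Popping goes through the stages in the opposite direction.

In each map from one pool to another, multiply the constant terms by the marker. A zero pool then produces zero, so these maps combine into single maps of order two on the whole network. The top letter is the first letter of $u$, or of $B$ when $i=0$. Summing that slot over all pools gives $\mathbf{top}$. □

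### 3.3. Readable stacks of optimal size

**Theorem 3.4.** *Uniformly in $n\ge2$ and $D\ge2$, the least number of units in a readable stack of depth $n$ and order $D$ is*
$$\Theta\!\left(1+\frac{\log n}{\log(2+\log D)}\right).$$

The lower bound follows from Theorem 3.1. For the upper bound, we build a device that holds an integer $0\le x<2^n$, reports its last bit $\beta=x\bmod2$, and performs
$$x\mapsto2x+b\quad(\text{push }b),\qquad x\mapsto\lfloor x/2\rfloor\quad(\text{pop}).$$
One operation takes place between times $t$ and $t+1$.

The device extracts digits from roots of unity, as in the Pohlig–Hellman algorithm [14]. It prepares the necessary powers in advance, on a schedule of the kind used to traverse hash chains [5]. The added difficulties are that $x$ changes during the preparation, and that the device must run indefinitely.

#### 3.3.1. *Windows*

Write $e(\theta)=\exp(2\pi\mathrm i\theta)$. A complex number occupies two units. The *window on $x$ of precision $m$* is the pair
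$$(Z,W)=\bigl(e(x/2^m),\ e(1/2^m)\bigr).$$
It records the last $m$ bits of $x$. We use three facts.

First, the updates
$$\text{push }b:\ (Z,W)\mapsto(Z^4W^{2b},\,W^2),\qquad \text{pop}:\ (Z,W)\mapsto(Z\overline W^{\,\beta},\,W^2)\tag{2}$$
give the window of precision $m-1$ on the new value of $x$. They are polynomial in the bits too, since $W^b=1+b(W-1)$.

Second, raising both entries to the power $2^\kappa$ lowers the precision by $\kappa$.

Third, a window of precision 2 supplies the last bit, as $\beta=(1-\operatorname{Re}Z^2)/2$.

The *deadline* of a window of precision $m$ at time $t$ is $t+m$. The updates (2) preserve it. To supply $\beta$, we must have a window with deadline $t+2$ at every time $t$.

#### 3.3.2. *A ladder of windows*

Fix an integer $R\ge3$. Let $J=\lceil\log n/\log R\rceil$, and for $0\le j\le J$ put
$$p_j=R^j,\qquad q_j(t)=\lfloor(t-j)/p_j\rfloor.$$
Level $j$ *ticks* at the times $t\equiv j\pmod{p_j}$.

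A clock stores, for each level, the indicator $\tau_j(t)$ of a tick and the digit $d_j(t)=q_j(t)\bmod R$. The offset $j$ makes its update local. We have $\tau_0=1$ and
$$\tau_{j+1}(t+1)=\tau_j(t)\,[d_j(t)=0],\qquad d_j(t+1)=\bigl(d_j(t)+\tau_j(t+1)\bigr)\bmod R,$$
where the square brackets denote an indicator.

A *ladder* has windows $H_0,\dots,H_J$, called *holders*, and windows $H'_0,\dots,H'_{J-1}$, called *runners*. It maintains the following invariant:
$$\text{at time }t,\ H_j\text{ is the window on }x\text{ with deadline }(q_j(t)+2)\,p_j.\tag{3}$$
In particular, $H_0$ has deadline $t+2$ and supplies $\beta$. A step from $t$ to $t+1$ has four parts.

(i) For each $j<J$ that ticks at time $t$, copy $H_{j+1}$ into $H'_j$.

(ii) Apply (2) to every window.

(iii) Lower the precision of each $H'_j$ by
$$\kappa_j=2R-4-\bigl((d_j(t)-1)\bmod R\bigr).$$
This number lies between $R-3\ge0$ and $2R-4$.

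(iv) For each $j<J$ that ticks at time $t+1$, copy $H'_j$ into $H_j$.

To check (3), consider a tick $t=j+qp_j$ of a level $j<J$. At that time $q_{j+1}(t)=\lfloor(q-1)/R\rfloor$, so the runner starts with deadline $(\lfloor(q-1)/R\rfloor+2)Rp_j$. The value of $\kappa_j$ is constant over the next $p_j$ steps. At the next tick the runner's deadline is therefore
$$\bigl(R\lfloor(q-1)/R\rfloor+2R-\kappa_j\bigr)p_j=(q+3)\,p_j,$$
which is what (3) requires. Between ticks, (ii) preserves (3).

Thus the ladder works as long as $H_J$ is replaced by the correct window at each tick of level $J$.

#### 3.3.3. *Renewing the highest window*

Let $P=p_J\ge n$ and $M=3P-J$. Consider a tick $t_0=J+qP$ of level $J$, and let $x_0$ be the value of $x$ at that time. By time $t_0+P$ we must produce a window on the then current value of $x$, with deadline $(q+3)P=t_0+M$.

At time $t_0$, copy the whole ladder into a second ladder that shares the clock. Pop the second ladder at every step, whatever the first one does. It needs no renewal before time $t_0+P$. So at time $t_0+i$, for $0\le i<P$, it supplies
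$$\beta_i=\lfloor x_0/2^i\rfloor\bmod2.$$

These bits are fed to an accumulator $(Z,W,Y)$, which is reset at time $t_0$ to $(1,e(2^{-M}),e(2^{-M}))$. Suppose that $i$ steps have passed and that $k$ of them were pushes. With $x$ the current value, put $y=x-4^k\lfloor x_0/2^i\rfloor$. The accumulator maintains
$$Z=e(y/2^{M-i}),\qquad W=e(1/2^{M-i}),\qquad Y=e(4^k/2^{M-i}).\tag{4}$$
This holds at $i=0$, when $y=0$.

In each step, first multiply $Z$ by $Y^{\beta_i}$. This replaces $y$ by
$$y'=x-2\cdot4^k\lfloor x_0/2^{i+1}\rfloor.$$
Then apply (2) to $(Z,W)$, with the same $b$ or $\beta$ as in the first ladder. This replaces $y'$ by
$$2y'+b=(2x+b)-4^{k+1}\lfloor x_0/2^{i+1}\rfloor\qquad\text{or}\qquad \frac{y'-\beta}2=\lfloor x/2\rfloor-4^k\lfloor x_0/2^{i+1}\rfloor.$$
Finally replace $Y$ by $Y^8$ after a push, or by $Y^2$ after a pop. Now (4) holds for $i+1$.

At $i=P$ we have $y=x$, because $x_0<2^P$. So $(Z,W)$ is the required window, and we copy it into $H_J$.

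#### 3.3.4. *Counting units and orders*

**Proof of Theorem 3.4.** The clock, the two ladders and the accumulator occupy $O(J)$ units. A pattern represents $x$ if it occurs with that value in some run. Runs start at $t=J$ with $x=0$, with the clock and the deadlines of the first ladder set as the schedule prescribes.

Each new activity depends on boundedly many old activities and on the pushed bit. It is a composition of boundedly many operations of the following kinds:

- affine maps, products, and selections controlled by a bit;
- functions of a clock digit, which have degree less than $R$ by interpolation;
- powers $Z^{2^\kappa}$, where $\kappa\le2R-4$ is selected by a clock digit.

All the updates therefore have order at most $2^{cR}$, for an absolute constant $c$.

Suppose $\log D\ge3c$, and take $R=\lfloor(\log D)/c\rfloor$. Use one device for each letter $a$, holding $x_a=\sum_{i:s_i=a}2^i$ when the string is $s_0s_1\cdots$. The map $\mathbf{push}_a$ pushes 1 on device $a$ and 0 on the others, $\mathbf{pop}$ pops them all, and $\mathbf{top}$ lists their last bits. This stack has order $D$ and $O(1+\log n/\log R)$ units, as required.

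If $\log D<3c$, take $R=3$. Each update is then a polynomial of bounded degree in boundedly many variables. The device is thus a track with boundedly many layers and width $O(\log n)$. Lemma 3.3 gives a stack of order two with $O(\log n)$ units. □

**Remark.** Consider a deterministic machine with finite control and two stacks, which performs at most one operation on each stack per transition. As long as neither stack exceeds depth $n$, it is simulated exactly, one transition per update, by a single map of order five on $O(\log n)$ units. Represent the control state locally, and multiply each quadratic stack update by the three affine indicators of the state and the two top symbols.

### 3.4. Canonical stacks

The clock of Section 3.3 advances on pops as well as pushes, so one string has many patterns. In a canonical stack, a pop must undo the preceding push in every unit. The squaring in (2) cannot simply be undone, since that would take a square root. We replace it with invertible integer matrices.

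**Theorem 3.5.** *There is a canonical and readable stack of depth $n$ and order two with $O(\log^2n)$ units. Its weights can be taken to be binary fractions.*

A *move* on a vector $z$ is an assignment $z_i\leftarrow z_i\pm z_k$ with $i\ne k$. Its *target* is $i$ and its *source* is $k$. A *round* is a set of moves with distinct targets, none of which is also a source. The theorem rests on the following lemma.

**Lemma 3.6.** *For some $r=O(\log n)$ there are vectors $\mathbf a_0,\dots,\mathbf a_n\in\mathbb Z^r$ and matrices $U_1,\dots,U_n\in GL_r(\mathbb Z)$ such that $\mathbf a_t=U_t\mathbf a_{t-1}$ and the first coordinate of $\mathbf a_t$ is $2^t$. Moreover, there is one sequence of $O(1)$ rounds from which every $U_t$ is obtained by omitting some of the moves.*

**Proof of Lemma 3.6.** Call the first coordinate the *head*, and let $J$ be least with $2^J>n$. Each level $j=0,\dots,J$ has five slots. A slot consists of one record coordinate and two scratch coordinates.

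For $0\le q2^j\le n$, *record* $(j,q)$ has the value $2^{q2^j}$ and occupies slot $q\bmod5$ of level $j$. In $\mathbf a_0$, the head and the records $(j,0)$ equal 1 and all other coordinates are 0. Step $t$ has three parts.

(i) Add record $(0,t-1)$ to the head, which doubles the head.

(ii) For each $j$ with $2^j\mid t$, create record $(j,t/2^j)$ by adding the head to its coordinate.

(iii) Advance the erasures described next.

Let $j<J$, $p=2^j$ and $T=qp$. The *parent* of record $(j,q)$ is record $(j+1,\lfloor q/2\rfloor)$, which was created at time $T$ or $T-p$. If the parent has value $v$, the record has value $v$ or $2^pv$. We rebuild this value from $v$, using the Fibonacci method for writing large elementary matrices as short products [10, 16].

Put $y_{-1}=y_0=0$ and
$$y_i=y_{i-2}+y_{i-1}+\epsilon_iv,\qquad \epsilon_i\in\{0,1\},\quad 1\le i\le2p.$$
Each $y_i$ overwrites $y_{i-2}$ in the scratch coordinates by at most two moves. With Fibonacci numbers $F_1=F_2=1$, we have $y_{2p}=v\sum_i\epsilon_iF_{2p+1-i}$. The subset sums of $F_1,\dots,F_{2p}$ are all the integers from 0 to $F_{2p+2}-1$, and $F_{2p+2}-1\ge2^p$. So the $\epsilon_i$ can be chosen to make $y_{2p}$ equal to the record.

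Compute two of the $y_i$ in each of the steps $T+2p+1,\dots,T+3p$. At the end of step $T+3p$, subtract $y_{2p}$ from the record. Undo the computation of the $y_i$ in steps $T+3p+1,\dots,T+4p$. The single record at level $J$ is never erased.

This schedule is consistent, for three reasons.

- The parent is unchanged before step $(T-p)+3(2p)=T+5p$, which is after its last use.
- The slot is zero after step $T+4p$, and is next needed at step $T+5p$.
- Record $(0,t-1)$ is still intact at step $t$.

Part (i) uses one of five fixed moves. In parts (ii) and (iii), each level makes boundedly many moves from a bounded list of types. Their sources lie in the head, the same level or the next level. Parents are constant while in use, so the order of the levels within a part does not matter. We may therefore treat all even levels together and then all odd levels together, one type of move at a time. Repeating the list of types a bounded number of times gives the required rounds. □

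**Proof of Theorem 3.5.** We work with vectors modulo 1, and keep a coordinate $\theta$ as the complex number $e(\theta)$. A move controlled by a bit $c$ becomes
$$Z_i\leftarrow Z_i\bigl(1+c(Z_k^{\pm1}-1)\bigr),\qquad\text{where } Z_k^{-1}=\overline{Z_k}.$$
Let $c_t$ be the word of $O(r)$ bits that lists the moves used in $U_t$. Given $c_t$ as an input, circuits with boundedly many layers and width $O(r)$ apply $U_t$ and $U_t^{-1}$.

*Stores.* A *store* of length $t$ holds bits $b_1,\dots,b_t$, with $b_t$ on top, as the vector
$$X_t=\sum_{i=1}^t b_i\,2^{-i}\mathbf a_t\pmod1.$$
This is a superposition of bindings whose role vectors $2^{-i}\mathbf a_t$ lie on a torus. Put $\boldsymbol\rho_t=2^{-t}\mathbf a_{t-1}$. Then
$$U_t^{-1}X_t=X_{t-1}+b_t\boldsymbol\rho_t.\tag{5}$$
The first coordinate of (5) is $b_t/2$ modulo 1, which is kept as $(-1)^{b_t}$. Given $c_t$ and $\boldsymbol\rho_t$, we can thus pass from $(X_{t-1},b_t)$ to $X_t$, and back, in boundedly many layers. It remains to supply $\boldsymbol\rho_t$ and $c_t$.

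*Role vectors.* When the stack has length $t$, keep the $r\times r$ tensor
$$G_t=2^{-n}\,\mathbf a_t\otimes\mathbf a_{n-t}\pmod1.$$
For $1\le t\le n$, write $t^*=n+1-t$ and $G'_t=2^{-n}\mathbf a_{t-1}\otimes\mathbf a_{t^*-1}$. Then
$$G_{t-1}=(I\otimes U_{t^*})\,G'_t,\qquad G_t=(U_t\otimes I)\,G'_t.$$
The first column of $G'_t$ is $\boldsymbol\rho_t$, and its first row is $\boldsymbol\rho_{t^*}$. Given the word $\gamma_t=(c_t,c_{t^*})$, we can therefore pass between $G_{t-1}$ and $G_t$ in either direction, and obtain both role vectors on the way. This takes boundedly many layers of width $O(r^2)$.

*Control words.* The words $\gamma_t$ are themselves kept in stores. Let $\gamma_0$ and $\gamma_{n+1}$ be words of zeros. For a bit string $\sigma$ of length $t$, the single vector in $\Phi(\sigma)$ consists of:

- the tensor $G_t$, and a store holding $\sigma$;
- the words $\gamma_t$ and $\gamma_{t+1}$, with one unit per bit;
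- a *past* bank of $O(r)$ stores of length $t$, holding $\gamma_0,\dots,\gamma_{t-1}$ from bottom to top;
- a *future* bank of $O(r)$ stores of length $n-t$, holding $\gamma_{n+1},\dots,\gamma_{t+2}$ from bottom to top.

The word $\gamma_t$ is explicitly present at both lengths $t-1$ and $t$. In a passage between these lengths, it gives us $c_t$, $c_{t^*}$, $\boldsymbol\rho_t$ and $\boldsymbol\rho_{t^*}$, and lets us update the tensor.

The forward circuit pushes the new bit on the store for $\sigma$ and pushes $\gamma_{t-1}$ on the past bank. It also pops the future bank from length $t^*$ to length $t^*-1$, which reveals $\gamma_{t+1}$. The backward circuit pops the data bit, pops $\gamma_{t-1}$ from the past bank, and pushes $\gamma_{t+1}$ on the future bank. Each of these is an instance of (5) at index $t$ or $t^*$.

We have a track whose sets are singletons, with boundedly many layers and width $O(r^2)$. Its weights are integers, apart from the halves used to recover a bit $b$ from $(-1)^b$. Lemma 3.3 completes the proof. □

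### 3.5. Rational weights

The first construction has the irrational constant $e(2^{-M})$ among its weights. The second has roots of unity of high order in the pattern for the empty string. With an exact readout, such constants cannot be replaced by binary approximations of any length.

**Theorem 3.7.** *Let $p$ be a prime. Suppose that all the weights of a readable stack, including those of $\mathbf{top}$, and all the coordinates of some pattern in $\Psi(\varepsilon)$, are rational numbers with denominators prime to $p$. Then, whatever the order,*
$$N\ge n\log|A|/\log p.$$
*For binary fractions this holds with $p=3$.*

**Proof.** For each $w\in A^n$, obtain $v_w\in\Psi(w)$ by pushes from the given pattern. All the maps and all the $v_w$ can be reduced modulo $p$. Since $\mathbf{top}(\mathbf{pop}^iv_w)=\mathbf f_{w_i}$, and the filler vectors remain distinct modulo $p$, the residue of $v_w$ determines $w$. Hence $|A|^n\le p^N$. □

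### 3.6. Trees

A deep entry of a stack can be decoded gradually, over the many pops that precede its use. In a tree of height $h$, each of $2^h$ leaves is only $h$ operations away, and much less compression is possible. Hammer [6] used a counting argument to show that decoding trees with standard activation functions takes exponentially many units. The lower bound below is of the same kind. The construction shows that for sigma-pi units it is sharp, even when *cons* is required too.

**Theorem 3.8.** *For each fixed $D\ge2$, the least number of units in a readable tree representation of height $h\ge1$ and order $D$ is $\Theta(2^h/h)$. The same holds for canonical representations.*

**Proof.** For the lower bound, choose a polynomial of degree at most $2D$ that vanishes on $\Psi(0)$ and nowhere on $\Psi(1)$. The squared distance of the readout from $\mathbf f_0$ serves in the readable case, and $\|v-\Psi(0)\|^2$ in the canonical case. Compose it with each sequence of $h$ maps $\mathbf{car}$ and $\mathbf{cdr}$. This gives $m=2^h$ polynomials of degree at most $\delta=2D^{h+1}$.

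On the patterns of complete trees with leaves in $\{0,1\}$, these polynomials show all $2^m$ patterns of vanishing and nonvanishing. By [17], $m$ polynomials of degree at most $\delta$ in $N$ variables show at most $\binom{m\delta+N}{N}\le(m\delta+1)^N$ such patterns. Thus
$$N\ge\frac{2^h}{(h+2)\log(2D)}.$$

For the upper bound we may assume that $h$ is large. *Row* $i$ of a tree lists the fillers of the $2^i$ roles at depth $i$ from left to right, with a blank for each unbound role. Row $i+1$ of $(s.s')$ is row $i$ of $s$ followed by row $i$ of $s'$.

Let $k$ be the largest integer for which $Q=(|A|+1)^{2^k}\le2^{h/8}$. Then $2^k=\Theta(h)$. Represent the rows as follows.

- For $i\le k$, row $i$ is the tensor product of the local vectors of its $2^i$ symbols, the blank being counted as a symbol. This takes at most $Q$ units.
- For $k<i\le h$, cut row $i$ into blocks of $2^k$ symbols. Assign distinct real numbers $\xi$ to the $Q$ possible blocks, and represent each block by
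$$(1,\xi,\dots,\xi^{m_i}),\qquad m_i=\min\bigl(Q-1,\ 2^{\lfloor(h-i)/2\rfloor}\bigr).$$

We have $m_{i+1}\le m_i\le2m_{i+1}$, and $m_{k+1}=Q-1$ for large $h$. The three operations move material between rows $i$ and $i+1$, and there are three cases.

If $i<k$, then $\mathbf{cons}$ takes a tensor product, while $\mathbf{car}$ and $\mathbf{cdr}$ sum over the indices of one factor.

If $i=k$, the local vector of a block and its vector of powers are related by an invertible Vandermonde matrix, so both directions are linear.

If $i>k$, then $\mathbf{cons}$ discards powers. The maps $\mathbf{car}$ and $\mathbf{cdr}$ restore each missing power as a product of two that were kept.

Row 0 after $\mathbf{cons}$ and row $h$ after $\mathbf{car}$ or $\mathbf{cdr}$ are blank, hence constant. All three maps therefore have order two. The representation is canonical, and row 0 provides the readout. The number of units is at most
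$$(k+1)Q+\sum_{i=k+1}^h2^{i-k}\cdot2\cdot2^{(h-i)/2}=O(2^{h-k})=O(2^h/h).\qquad\square$$

## 4. Conclusion

Several questions remain. For canonical stacks of fixed order, I have not closed the gap between $\log n$ and $\log^2n$. For readable stacks the number of units is determined only up to a constant factor. Theorem 3.1 does not cover stacks that have many patterns per string and are also read only approximately. Nothing has been proved about learning these representations or about their behavior under noise.

In exact real arithmetic, however, the effect of multiplication can now be stated. The tensor product representation is optimal, up to a constant factor, when the operations must be affine. Allowing products of two activities reduces a readable stack from $\Theta(n)$ units to $\Theta(\log n)$, and no higher fixed order improves on that rate. For trees of height $h$, the same products save only a factor of order $h$.
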